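# Every Robust Safety Certificate Is a Linear Safety Index under Joint Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety certificates for systems with saturated actuators are commonly sought among *linear safety indices*, the constant linear combinations of a constraint function and its time derivatives. Does this family contain a valid certificate whenever one exists, and how many derivatives does it need? We answer both questions for derivatives taken along the closed loop. Suppose that a control-affine system with uniform relative degree has a Lipschitz certificate, such as a neural network, that tolerates input errors of size $\varepsilon$ and dissipates within time $T$. We prove that changing the policy by at most $\varepsilon$ makes an explicit linear safety index *equal* to this certificate, except deep inside the certified set, where both are negative. The gains depend only on $T$ and the order, and the order does not depend on the state dimension. Up to logarithms, the optimal order is $T/\varepsilon$ for arbitrary gains and $(T/\varepsilon)^2$ under the usual requirement of negative real roots. The lower bounds hold for all policies, even at relative degree one. Joint synthesis is essential. If the policy is frozen, no order suffices for smooth systems. For closed loops analytic in a time strip of half-width $\rho$, the optimal order is $\Theta(e^{\pi T/(2\rho)})$, attained by a high-order barrier function with explicit gains.

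## 1. Introduction

A controller for a vehicle or a robot has to respect hard state constraints at all times, using bounded inputs. *Energy-function-based safety certificates* are a standard way to guarantee this. Low-energy states are safe, and some admissible policy makes high energy decrease. The difficulty is that many states satisfying the constraint $\phi_0\le 0$ are already bound to violate it. A valid certificate must give all of them high energy.

The usual recipe, due to Liu and Tomizuka (2014), is to add derivatives of the constraint:
$$\phi=\phi_0+k_1\dot\phi_0+\dots+k_N\phi_0^{(N)}. \tag{1}$$
Ma et al. (2022) proposed to learn the parameters of such an index together with the policy, so that neither has to be known in advance. Their analysis concerns local optima of a violation loss. It leaves open whether the family contains a valid certificate at all. They tie $N$ to the relative degree, attribute part of the gap between learned and maximal safe sets to the parameterization, and suggest neural certificates as a next step.

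One would expect (1) to be very restrictive, since it has $N$ scalar parameters and sees a single signal. However, once $N$ reaches the relative degree, the derivatives depend on the policy, and the policy is also being synthesized. This paper shows that this dependence suffices to reproduce any robust certificate exactly, and determines the order required.

***Contributions.*** 1. We prove that two explicit indices, $\phi_0+(30T/N)^N\phi_0^{(N)}$ and $(1+\frac{30T}{N}\frac{d}{dt})^N\phi_0$, represent every robust Lipschitz certificate after a small change of the policy (Theorem 1). 2. We prove lower bounds over all policies that match up to logarithms (Theorem 2). In particular, the relative degree does not bound the order, and requiring real roots squares it. 3. We solve the problem for a frozen policy (Theorems 3 and 4). This gives a converse theorem for high-order barrier functions and an exponential separation between joint and sequential synthesis. The worst-case orders are as follows.

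| Policy | Certificate | Optimal order |
|---|---|---|
| Jointly synthesized | One linear index, arbitrary gains | $\tilde\Theta(T/\varepsilon)$ |
| Jointly synthesized | One linear index, negative real roots | $\tilde\Theta(T^2/\varepsilon^2)$ |
| Frozen, analytic closed loop | Any function of the derivatives | $\Theta(e^{\pi T/(2\rho)})$ |
| Frozen, smooth closed loop | Any function of the derivatives | None suffices |

### 1.1 Related works

Derivative-based certificates include safety indices (Liu and Tomizuka, 2014), exponential barrier functions (Nguyen and Sreenath, 2016) and high-order control barrier functions (HOCBFs; Xiao and Belta, 2019). Under input limits, Zhao et al. (2021) give a design rule for second-order collision avoidance. The closest construction is that of Agrawal and Panagou (2021), who continue differentiating past the relative degree, using the worst-case input. Their condition is sufficient and is checked after the gains and the order have been chosen. Closed-loop derivatives of high order also appear in stability theory (Butz, 1969; Ahmadi and Parrilo, 2011).

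Converse theorems (Ratschan, 2018; Liu, 2022; Mestres and Cortés, 2024) produce certificates that are general functions of the state. Maximal admissible sets (Gilbert and Tan, 1991) and backup barrier functions (Gurriet et al., 2018) evaluate the constraint along a predicted trajectory, and Theorem 3 imitates them using derivatives alone. To our knowledge, no earlier work proves completeness of (1) or determines the necessary order.

Several of our tools are classical. The fixed point in Lemma 2 follows the way small-delay equations are reduced to ordinary differential equations (Chicone, 2003). Theorem 3 combines Poincaré's conformal change of time with Cesàro summation, and its exponent is familiar from analytic continuation along a strip (Trefethen, 2020). The mean–variance tradeoff behind the real-root bound is that of Aldous and Shepp (1987).

## 2. Problem Formulations

Consider the system
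$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal A,$$
on a state space $\mathcal S\subset\mathbb R^n$, with safe set $\mathcal S_s=\{x\in\mathcal S:\phi_0(x)\le0\}$. A *policy* is a Lipschitz map $\pi:\mathcal S\to\mathcal A$ whose trajectories remain in $\mathcal S$. We write $y_x(t)=\phi_0(x(t))$ for the constraint signal along the trajectory from $x$, and $D=d/dt$.

**Definition 1 (Linear safety index).** Suppose that every $y_x$ is $C^N$ on $[0,\infty)$ under a policy $\pi$, and put $\phi_0^{(j)}(x)=D^jy_x(0)$. For a real polynomial $p$ of degree $N$ with $p(0)=1$, the function $\phi=p(D)\phi_0$ is a *linear safety index of order $N$*. It is *real-rooted* if $p(\lambda)=\prod_j(1+\tau_j\lambda)$ with all $\tau_j>0$.

Real-rootedness is the design rule of Liu and Tomizuka (2014). It also describes HOCBFs with linear class-$\mathcal K$ functions.

**Definition 2 (Valid safety certificate).** A function $\phi$ is *valid* with $\pi$ if $\{\phi\le0\}\cap\mathcal S_s$ is forward invariant and, for some $\eta>0$, every trajectory satisfies
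$$\phi(x(t))\le\max\{\phi(x(0))-\eta t,\,0\},\qquad t\ge0. \tag{2}$$

Inequality (2) is the continuous-time form of the safe action constraint of Ma et al. (2022). Our first assumption says that some certificate $B$, of arbitrary form, is valid with a margin.

**Assumption 1 (Robust certificate).** There are $T\ge1$, $\varepsilon\in(0,1]$, a policy $\pi_0$ and a function $B:\mathbb R^n\to(-\infty,T-2]$ such that:

1. $\pi_0(x)+\Delta\in\mathcal A$ whenever $x\in\mathcal S$ and $|\Delta|\le\varepsilon$.
2. For every continuous $\Delta(t)$ with $|\Delta(t)|\le\varepsilon$, the solutions under $u=\pi_0(x)+\Delta(t)$ that start in $\mathcal S$ remain there and satisfy $B(x(t))\le\max\{B(x(0))-t,-2\}$.
3. $\phi_0\le-1$ on $\mathcal S\cap\{B\le0\}$.

Thus every such solution lies in $\{B\le-2\}$ from time $T$ on. The numerical levels only fix the scales of $B$ and $\phi_0$.

**Assumption 2 (Relative degree and regularity).** There are an integer $r\ge1$, $C^1$ functions $h_0=\phi_0,h_1,\dots,h_{r-1}$, a function $w$ and an input-valued function $\beta$ such that, on $\mathcal S$,
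$$h_j=\mathcal L_f^j\phi_0,\qquad \mathcal L_gh_j=0\ \ (j<r-1),\qquad (\mathcal L_gh_{r-1})\beta=1,\qquad w=\mathcal L_{f+g\pi_0}h_{r-1},$$
where $\mathcal L$ denotes the Lie derivative. For some $L\ge1$, the functions $h_j,w,\beta,g,\pi_0$, $X=f+g\pi_0$ and $Y=g\beta$ are defined on $\mathbb R^n$, bounded by $L$ and $L$-Lipschitz. The function $B$ is $L$-Lipschitz.

For smooth data of relative degree $r$ on a compact $\mathcal S$, the global bounds are obtained by cutting off outside a neighborhood of $\mathcal S$. Neither $B$ nor $\pi_0$ needs to be differentiable.

## 3. Exact Joint Synthesis of Safety Index and Safe Control Policy

We change the policy in two ways. The first change smooths the constraint signal in time, so that its high derivatives exist and are moderate. The second removes the remaining difference between the index and $B$. This difference is integrated about $N$ times over an interval of length at most $T$, so the input needed to remove it is exponentially small. Both changes alter the trajectories on which they are computed, so we look for a fixed point.

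### 3.1 Construction of the Policy

Fix $N>r$, put $\alpha=N/(30T)$, and let $p$ be either of
$$p_1(\lambda)=1+(\lambda/\alpha)^N,\qquad p_2(\lambda)=(1+\lambda/\alpha)^N. \tag{3}$$
Write $p(\lambda)=\sum_jk_j\lambda^j$ and $q(\lambda)=\sum_{j\ge r}k_j\lambda^{j-r}$.

**Lemma 1 (Smoothing kernel).** For each $\sigma>0$ there is a real Schwartz function $K$ with $\int K=1$ such that, with $\Omega=\sigma^{-1}\ln(8N)$,
$$|K^{(j)}(s)|\le7\,\Omega^j\sigma^{-1}e^{-|s|/\sigma},\qquad 0\le j\le N.$$
Moreover, $\|(1\pm\tau D)^jK\|_{L^1}\le C_0$ whenever $j\tau^2\le\sigma^2$, where $C_0$ is an absolute constant.

*Proof.* See Appendix A.1.

We seek a policy $\pi=\pi_0+\beta\nu$, where $\nu$ is a scalar function of the state. Under this policy, $\phi_0^{(r)}=w+\nu$. Let $\Phi_s$ be the flow of $X+Y\nu$ on $\mathbb R^n$, and let $Z=\min\{1,\max\{0,B+2\}\}$. Define
$$z_j(x)=(-1)^j\int K^{(j)}(s)\,w(\Phi_sx)\,ds,\qquad H=\sum_{j<r}k_jh_j+\sum_{j\ge r}k_jz_{j-r},\qquad F=Z\,(B-H),$$
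$$J(t)=\frac1{2\pi i}\oint_{|\lambda|=3\alpha}\frac{e^{\lambda t}}{q(\lambda)}\,d\lambda,\qquad d(x)=-\int_0^TJ(-t)\,F(\Phi_tx)\,dt.$$
Here $z_0$ is the smoothed signal, $H$ is the index without the correction, and $d$ is the correction. The functions $z_j,H,F,d$ depend on $\nu$ through the flow.

**Lemma 2 (Self-consistent policy).** Suppose that Assumptions 1 and 2 hold, $\sigma\le\varepsilon/(224L^3)$, $\alpha\ge10\Omega$, and $N$ exceeds a constant $N_0(L,r)$. Then the equation
$$\nu=z_0-w+d \tag{4}$$
has a Lipschitz solution with $|\nu|\le\varepsilon/L$ and $|d|\le e^{-N/3}$. The map $\pi=\pi_0+\beta\nu$ is a policy under which every $y_x$ is $C^N$, and
$$p(D)\phi_0=ZB+(1-Z)H\quad\text{on }\mathcal S. \tag{5}$$

*Proof.* See Appendix A.2.

### 3.2 Exact Representation

**Theorem 1 (Completeness of linear safety indices).** Under Assumptions 1 and 2 there is a constant $C$, depending only on $L$ and $r$, with the following property. Suppose that either

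- **(a)** $p=p_1$ and $N\ge C\,(T/\varepsilon)\ln(2T/\varepsilon)$, or
- **(b)** $p=p_2$ and $N\ge C\,(T/\varepsilon)^2$.

Then there is a policy $\pi$ with $|\pi-\pi_0|\le\varepsilon$ under which $\phi=p(D)\phi_0$ satisfies
$$\max\{\phi,-\tfrac12\}=\max\{B,-\tfrac12\}\quad\text{on }\mathcal S. \tag{6}$$
In particular, $\phi$ is valid with $\pi$ and certifies exactly the same states as $B$. In case (b), the HOCBF set $\bigcap_{k=0}^N\{(1+D/\alpha)^k\phi_0\le0\}$ is also forward invariant, and it contains $\mathcal S\cap\{B\le-2\}$.

*Proof.* See Appendix A.3.

On compact state spaces, strict dissipation supplies all the margins.

**Corollary 1.** Let $f,g,\phi_0$ be smooth and let $\mathcal A$ be convex with nonempty interior. Let $B\in C^1(\mathbb R^n)$ and $b>0$ be such that $\mathcal S=\{B\le b\}$ is compact, $\phi_0<0$ on $\{B\le0\}$, and
$$\inf_{u\in\mathcal A}\nabla B\cdot(f+gu)<0\quad\text{on }\{0\le B\le b\}.$$
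If $\phi_0$ has a uniform relative degree on $\mathcal S$, then for every large $N$ some policy has a valid real-rooted index $\phi$ of order $N$ with $\max\{\phi,0\}=\max\{B,0\}$.

*Proof.* See Appendix A.4.

**Remark 1.** As a function of the state, $\phi$ inherits the robustness of $B$ through (6). Holding the input $\pi_0(x)$ for a short sampling time $\Delta t$ is an input error of size at most $\varepsilon$. The next state therefore satisfies $\phi(x')<\max\{\phi(x)-\Delta t/2,0\}$. So the discrete safe action constraint of Ma et al. (2022) is feasible at every state.

**Remark 2.** The gains in (3) do not depend on the shape of $B$. That information is carried by the policy, in an exponentially small term that differentiation amplifies. Identity (6) need not survive if the derivatives are recomputed under another policy or estimated from noisy data. Theorem 1 concerns what the search space contains, and does not assert that gradient training finds it.

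## 4. Order Analysis

We show that both orders in Theorem 1 are nearly optimal, however the policy is chosen.

### 4.1 Benchmark System

Let $T\ge10$ and $\varepsilon\le1/20$. The state is $(\theta,\xi,v)\in\mathbb R^3$, with
$$\dot\theta=1,\qquad\dot\xi=0,\qquad\dot v=-v+u,\qquad|u|\le\varepsilon,\qquad\mathcal S=\{\theta\ge0,\ |v|\le\varepsilon\}. \tag{7}$$
Let $\mathcal W$ be the set of smooth functions $a:\mathbb R\to\mathbb R$ with $|a|,|a'|,|a''|\le1$. Choose a sequence $(a_l)_{l\ge0}$ that is dense in $\mathcal W$ for locally uniform convergence and begins with
$$a_0=0,\qquad a_1(\theta)=\cos\theta,\qquad a_2(\theta)=\omega_*^{-2}\cos\omega_*\theta,\quad\text{where }\omega_*=1/(20\varepsilon).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and set
$$\phi_0=-3+v+\sum_l\chi(\xi-l)\,a_l(\theta)+6\chi(\theta-T+4). \tag{8}$$
The last term is a hazard at $\theta=T-4$ that no input can avoid. Away from the hazard, $-5\le\phi_0\le-1$.

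Assumption 1 holds with $\pi_0=0$ and $B=T-2-\max\{\theta,0\}$. After smoothly saturating $v$ outside $[-1,1]$, Assumption 2 holds with $r=1$, $\beta=1$ and an absolute constant $L$.

### 4.2 Lower Bounds

**Theorem 2 (Necessary order).** Suppose that a linear safety index of order $N$ is valid for (7)–(8) with some policy.

- **(a)** Then $N+1\ge T/(510\,\varepsilon)$.
- **(b)** If the index is real-rooted and $T\ge C\ln^2(1/\varepsilon)$, then
$$N\ge \frac{c\,T^2}{\varepsilon^2\ln^3(T/\varepsilon)}.$$

Here $c,C>0$ are absolute constants.

*Proof.* See Appendix B.

The index is only required to be valid, and need not resemble $B$. The reason for the square in (b) is as follows. To anticipate the hazard, the time constants must have $\sum\tau_j$ of order at least $T$. To avoid amplifying oscillations that the input cannot cancel, they must essentially have $\sum\tau_j^2$ of order at most $\varepsilon^2$.

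## 5. Comparison with a Frozen Policy

We now fix the policy first and search only for the certificate. For analytic closed loops, an explicit HOCBF always works.

**Theorem 3 (Converse theorem for HOCBFs).** Fix a policy. Suppose that every $y_x$ extends holomorphically to the complex $\rho$-neighborhood of $[0,\infty)$, is bounded there by $M$, and satisfies $y_x(t)\le-1$ for $t\ge T$. For $\delta\in(0,\frac14]$ put
$$\kappa=\frac{\pi}{2\rho},\qquad m=\big\lceil(36M/\delta)^2\big\rceil,\qquad N=\lceil me^{\kappa T}\rceil,\qquad\tau_k=\frac1{\kappa(m+k)}.$$
Let $\phi_k=(1+\tau_kD)\phi_{k-1}$ and $t_k=\tau_1+\dots+\tau_k$, with $t_0=0$. Then
$$\phi=\max_{0\le k\le N}\big(\phi_k+\delta\,t_k/t_N\big) \tag{9}$$
is valid, and $\phi_0(x)\le\phi(x)\le\sup_{t\ge0}y_x(t)+2\delta$.

*Proof.* See Appendix C.1.

Thus (9) certifies every state that the policy keeps safe with margin $2\delta$. No relative degree is assumed. Constants $\rho$ and $M$ exist whenever $\mathcal S$ is compact and the closed loop and $\phi_0$ are analytic near it, by Cauchy's existence theorem. For an analytic plant and constraint satisfying Assumption 1 on a compact $\mathcal S$, any polynomial policy within $\varepsilon$ of $\pi_0$ qualifies.

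The next theorem shows that smoothness cannot replace analyticity and that the exponent $\kappa$ is sharp.

**Theorem 4 (Cost of freezing the policy).** Let $T\ge10$ and $\varepsilon\le1/20$, and fix $\pi_0=0$ in (7).

- **(a)** For the smooth constraint (8), no function of the sequence $(\phi_0^{(j)})_{j\ge0}$ is valid.
- **(b)** For each $\rho\in(0,1]$ there is an analytic constraint that satisfies the hypotheses of Theorem 3 with $M=50$, and Assumptions 1 and 2 with $r=1$ and $L=L(\rho)$, for which every valid function of $\phi_0,\dots,\phi_0^{(N)}$ has
$$N\ge\big\lfloor e^{\kappa(T-2)}/40\big\rfloor.$$

*Proof.* See Appendix C.2.

On these same systems, for fixed $\varepsilon$ and $\rho$, joint synthesis succeeds with order $O(T\ln T)$.

**Remark 3.** Smoothing alone already gives an exponential gain. Take $Z\equiv0$ in Lemma 2, so that $d=0$ and $B$ is not used in the construction. Estimate (13) below then gives $(1+D/\alpha)^N\phi_0\le-\frac34$ on $\mathcal S$. By the last paragraph of Appendix C.1, certificate (9) with $\tau_k=1/\alpha$ is valid at order $O(T^2/\varepsilon^2)$.

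## 6. Conclusion

When the policy is synthesized with the certificate, linear safety indices are as expressive as arbitrary robust Lipschitz certificates. The required order is governed by the dissipation time and the input margin. It is nearly linear in $T/\varepsilon$ for free gains and nearly quadratic for real roots. Freezing the policy makes it exponential or infinite. It remains open to close the logarithmic gaps, to remove the uniform relative degree from Theorem 1, and to find the best order when the derivatives are noisy.

## Appendix A. Theoretical Results in Section 3

Throughout, $\|\cdot\|$ denotes the supremum norm.

### A.1 Proof of Lemma 1

By scaling, take $\sigma=1$. Define
$$K(s)=\frac1{2\pi}\int e^{1-\cosh\omega}e^{i\omega s}\,d\omega.$$
This is a real Schwartz function with integral $1$. For $|\operatorname{Im}\omega|\le1$ we have $\operatorname{Re}\cosh\omega\ge e^{|\operatorname{Re}\omega|}/4$. Let $\mu$ be entire with at most Gaussian growth. Moving the contour to $\operatorname{Im}\omega=\pm1$, according to the sign of $s$, gives
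$$\Big|\frac1{2\pi}\int\mu(\omega)e^{1-\cosh\omega}e^{i\omega s}d\omega\Big|\le\frac{e^{1-|s|}}{2\pi}\int|\mu(\omega\pm i)|\exp(-e^{|\omega|}/4)\,d\omega. \tag{10}$$

First take $\mu=(i\omega)^j$ with $j\le N$, and substitute $v=e^{|\omega|}$. We have
$$|\omega\pm i|\le1+\ln v\le\ln(8N)+\frac v{8N}\le\ln(8N)\,e^{v/(8N)}.$$
The integral on the right of (10) is therefore at most $2\ln^j(8N)\int_1^\infty e^{-v/8}dv\le16\ln^j(8N)$. The first claim follows because $8e/\pi<7$.

Next take $\mu=((1\pm i\tau\omega)e^{\mp i\tau\omega})^j$. For complex $z$,
$$|(1+z)e^{-z}|^2=(1+2\operatorname{Re}z+|z|^2)e^{-2\operatorname{Re}z}\le e^{|z|^2}.$$
Hence $|\mu(\omega)|\le e^{|\omega|^2/2}$ when $j\tau^2\le1$. By (10), a translate of $(1\pm\tau D)^jK$ is bounded by an absolute multiple of $e^{-|s|}$. This proves the second claim. ∎

### A.2 Proof of Lemma 2

Let $\mathcal V$ be the set of $30L$-Lipschitz functions $\nu:\mathbb R^n\to\mathbb R$ with $\|\nu\|\le\varepsilon/L$. It is complete in the supremum norm. We bound the two parts of (4), apply the contraction principle, and then verify (5).

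**Smoothing term.** For $\nu\in\mathcal V$, the field $X+Y\nu$ is bounded by $2L$ and has Lipschitz constant at most $\Lambda=32L^2$. Grönwall's inequality gives
$$|\Phi^\nu_sx-\Phi^{\nu'}_sx'|\le e^{\Lambda|s|}\big(|x-x'|+L|s|\,\|\nu-\nu'\|\big). \tag{11}$$
Let $\bar K(s)=7\sigma^{-1}e^{-|s|/\sigma}$. Since $\sigma\Lambda\le\frac12$,
$$\int\bar K=14,\qquad\int|s|\bar K=14\sigma,\qquad\int e^{\Lambda|s|}\bar K\le28,\qquad\int|s|e^{\Lambda|s|}\bar K\le56\sigma.$$
Using Lemma 1 and $56L^2\sigma\le\frac14$, we obtain for $j\le N$
$$\begin{gathered}|z_0-w|\le28L^2\sigma\le\frac{\varepsilon}{8L},\qquad|z_j|\le14L\Omega^j,\\ |z_j^\nu(x)-z_j^{\nu'}(x')|\le\Omega^j\big(28L|x-x'|+\tfrac14\|\nu-\nu'\|\big).\end{gathered} \tag{12}$$

**Correction term.** Both polynomials in (3) have nonnegative coefficients, and
$$\sum_jk_j\Omega^j\le(1+\Omega/\alpha)^N\le\Gamma:=e^{N/10}.$$
Since $\Omega\ge1$, the function $H$ obeys the last two bounds in (12) with $\Gamma$ in place of $\Omega^j$. The function $ZB$ is bounded by $T$ and is $2L$-Lipschitz. Hence
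$$|F|\le15LT\Gamma,\qquad|F^\nu(x)-F^{\nu'}(x')|\le44L^2\Gamma|x-x'|+\Gamma\|\nu-\nu'\|.$$

We claim that $|\lambda^rq(\lambda)|\ge2^{N-1}$ whenever $R:=|\lambda|/(3\alpha)\ge1$. For $p_1$, the left side is $(3R)^N$. For $p_2$, we have $|p_2(\lambda)|\ge(2R)^N$, while the terms of degree below $r$ contribute at most $(3N)^rR^N$. The claim follows once $(3N)^r\le2^{N-1}$.

Thus all zeros of $q$ lie inside the contour defining $J$. Since $3\alpha\le N$ and $3\alpha T=N/10$,
$$J_*:=\max_{|t|\le T}|J(t)|\le2N^{r+1}2^{-N}e^{N/10}.$$
Also $T\le N$ and $\Lambda T\le\alpha T=N/30$. By (11) and the bounds on $F$, the supremum of $|d|$ and its Lipschitz constants in $x$ and in $\nu$ are all at most
$$45L^3T^2\,\Gamma e^{\Lambda T}J_*\le90L^3N^{r+3}2^{-N}e^{7N/30}\le e^{-N/3}$$
for $N\ge N_0(L,r)$. The last step uses $\ln2-\frac7{30}>\frac13$. Moreover, $e^{-N/3}\le3/N\le\sigma$, because $N\ge\alpha\ge10/\sigma$.

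**Fixed point.** The function $z_0-w+d$ is bounded by $\varepsilon/(8L)+\sigma\le\varepsilon/L$. Its Lipschitz constant is at most $28L+L+\sigma\le30L$, so it belongs to $\mathcal V$. As a function of $\nu$, it has Lipschitz constant at most $\frac14+\sigma\le\frac12$. Hence (4) has a solution in $\mathcal V$.

**The identity.** Since $|\beta\nu|\le\varepsilon$, Assumption 1 applies to $\pi=\pi_0+\beta\nu$. A trajectory starting in $\mathcal S$ therefore stays there and has $F(x(t))=0$ for $t\ge T$. Consequently,
$$d(x(t))=\int_T^tJ(t-s)F(x(s))\,ds,\qquad t\ge0.$$
The contour formula shows that $q(D)J=0$, that $J^{(j)}(0)=0$ for $j<N-r-1$, and that $J^{(N-r-1)}(0)=1/k_N$. By Duhamel's formula, $d(x(t))$ is $C^{N-r}$ and satisfies $q(D)d=F$. Differentiating the convolution gives $Dz_j=z_{j+1}$ along trajectories.

By (4), $D^ry_x=w+\nu=z_0+d$ along the trajectory. So $y_x$ is $C^N$, and
$$p(D)\phi_0=\sum_{j<r}k_jh_j+q(D)z_0+q(D)d=H+F=ZB+(1-Z)H.\qquad∎$$

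### A.3 Proof of Theorem 1

Put $C_2=\max\{2L+2,\,2C_0L^2\}$ and $\sigma=\varepsilon/\max\{224L^3,\,2C_2\}$. If $C$ is large, both cases give $N\ge N_0$ and $N/\ln(8N)\ge300T/\sigma$. The latter says $\alpha\ge10\Omega$, so Lemma 2 applies.

By (5), $\phi=B$ on $\{B\ge-1\}$. Elsewhere $\phi$ is a convex combination of $B$ and $H$. To prove (6), it is enough to show that $H\le-\frac12$ on $\mathcal S\cap\{B\le-1\}$. Validity with $\eta=1$ then follows from (6) and Assumption 1.

**Case (a).** Here $H=\phi_0+\alpha^{-N}z_{N-r}\le-1+14L\cdot10^{-N}\le-\frac12$.

**Case (b).** Put $\tau=1/\alpha$ and $A=1+\tau D$. For large $C$ we have $N\tau^2=900T^2/N\le\sigma^2$.

Fix $x\in\mathcal S$. Let $\gamma$ solve $D^r\gamma(t)=d(x(t))$ with $\gamma=0$ on $[T,\infty)$. Since $T\le N/30$, for $j<r$ we have
$$\|D^j\gamma\|\le e^{T}e^{-N/3}\le e^{-3N/10}.$$
The function $\bar y=y_x-\gamma$ is smooth on $[0,\infty)$. It satisfies $D^r\bar y(t)=z_0(x(t))$, and $\|D^j\bar y\|\le L+1$ for $j<r$.

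Let $E$ be the shift $Eu(t)=u(t+\tau)$. Taylor's formula gives $\|(A-E)u\|\le\frac{\tau^2}2\|D^2u\|$. Since $A^k-E^k=\sum_{l<k}E^{k-1-l}(A-E)A^l$, it follows that
$$\|A^ku-E^ku\|\le\frac{\sigma^2}2\max_{l\le N}\|A^lD^2u\|,\qquad k\le N.$$
Set $m_j=\max_{l\le N}\|A^lD^j\bar y\|$. The signal $s\mapsto w(\Phi_sx)$ is bounded by $L$ and is $2L^2$-Lipschitz. The second part of Lemma 1 therefore gives $m_r,m_{r+1}\le C_2$. For $j<r$, the last display gives $m_j\le L+1+\frac12m_{j+2}$. By descending induction, $m_j\le C_2$ for all $j\le r+1$, including $j=2$. Thus
$$|A^k\bar y(0)-\bar y(k\tau)|\le C_2\sigma^2/2\le\tfrac14,\qquad k\le N. \tag{13}$$

Now $\bar y(N\tau)=y_x(30T)\le-1$, and so
$$H(x)=A^N\bar y(0)+\sum_{j<r}k_jD^j\gamma(0)\le-1+\tfrac14+e^{-N/5}\le-\tfrac12.$$
This proves (6).

If $B(x)\le-2$, then $\gamma\equiv0$ and $y_x\le-1$. By (13), $A^k\phi_0(x)<0$ for every $k\le N$, so $x$ lies in the HOCBF set. Finally, $\{A^N\phi_0\le0\}$ is forward invariant and $D(A^k\phi_0)=\alpha(A^{k+1}\phi_0-A^k\phi_0)$. Descending induction on $k$ shows that the HOCBF set is forward invariant. ∎

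### A.4 Proof of Corollary 1

At each point of $\{0\le B\le b\}$, some interior input makes $\dot B<0$, and it does so in a neighborhood. On $\{B<0\}$, choose any interior input. As in Artstein (1983), a partition of unity gives a smooth $\pi_0$ with values in the interior of $\mathcal A$ and with $\dot B<0$ on $\{0\le B\le b\}$.

By compactness there are $c,\varepsilon>0$ such that all inputs within $\varepsilon$ of $\pi_0$ are admissible on $\mathcal S$ and give $\dot B\le-c$ on $\{-c\le B\le b\}$. Multiply $B$ and $\phi_0$ by the same large constant. Put $T=2+\max_{\mathcal S}B$, truncate $B$ at $T-2$, and cut off the other data outside a neighborhood of $\mathcal S$. Assumptions 1 and 2 now hold. Apply Theorem 1(b) and divide by the constant. ∎

## Appendix B. Theoretical Results in Section 4

Fix a policy and a valid index $p(D)\phi_0$. On the trajectory from $(0,l,0)$, write $y(t)$ for the constraint signal and $\phi(t)=p(D)y(t)$. For $t\in[0,T/2]$ and for $t\ge T$,
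$$y(t)=-3+a_l(t)+v(t)\in[-5,-1],\qquad|v|\le\varepsilon,\qquad|\dot v|\le2\varepsilon.$$
The trajectory is unsafe at time $T-4$. By Definition 2, $\phi(t)$ is positive and decreasing on $[0,T/2]$, and nonpositive for all large $t$. In particular, $N\ge1$.

### B.1 Proof of Theorem 2(a)

We use two classical facts (Zygmund, 1959).

- A trigonometric polynomial $U$ with frequencies at most $\omega$ satisfies $\|U'\|\le\omega\|U\|$.
- The de la Vallée Poussin operator $V_k$ is a periodic convolution of norm at most $3$. It preserves the Fourier coefficients of index at most $k$ in absolute value, and its values are trigonometric polynomials of degree below $2k$.

All integrals in this subsection are over $[0,T/2]$. Let $\psi(t)=\sin^{2N+2}(2\pi t/T)$ and $G=-p(-D)D\psi$. Both are trigonometric polynomials of period $T/2$ and degree at most $N+1$. All $2N+3$ Fourier coefficients of $\psi$ in this range are nonzero, while $\lambda p(\lambda)$ has at most $N+1$ zeros. Hence $G\ne0$. Also $\int G=0$.

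Since $\psi\ge0$ vanishes to order $2N+2$ at both endpoints and $\phi$ is decreasing, integration by parts gives
$$\int Gy=-\int\dot\psi\,\phi\le0.$$
Let $\mu>0$ be the supremum of $\int Gv$ over all $2\varepsilon$-Lipschitz functions $v$ with $|v|\le\varepsilon$. This class is symmetric, so $\int Ga_l\le\mu$ for every $l$. By density,
$$\int Ga\le\mu\qquad\text{for all }a\in\mathcal W. \tag{14}$$

Choose $v$ in that class with $\int Gv>\mu/2$. Let $v_1=c_0+c_1\cos(2\pi t/T)$ agree with $v$ at $0$ and $T/2$. Then $v_1$ and its first two derivatives are bounded by $\varepsilon$. The difference $v_0=v-v_1$ extends to a $3\varepsilon$-Lipschitz function of period $T/2$, bounded by $2\varepsilon$. Put
$$a=2(V_{N+1}v_0+v_1).$$
Then $\int Ga=2\int Gv>\mu$, and
$$\|a\|\le14\varepsilon,\qquad\|a'\|\le20\varepsilon,\qquad\|a''\|\le18\varepsilon\cdot\frac{8\pi(N+1)}T+2\varepsilon.$$
By (14), $a\notin\mathcal W$. As $\varepsilon\le1/20$, the last bound must exceed $1$. This gives $N+1>T/(160\pi\varepsilon)>T/(510\,\varepsilon)$. ∎

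### B.2 Proof of Theorem 2(b)

Let $p(\lambda)=\prod_{j=1}^N(1+\tau_j\lambda)$. We bound $\sum_j\tau_j$ from both sides.

**The index must look far ahead.** Put $\ell_j=\tau_j\ln(10N)$ and define positive operators
$$P_ju(t)=\tau_j^{-1}\int_0^{\ell_j}e^{(s-\ell_j)/\tau_j}u(t+s)\,ds.$$
Direct integration gives
$$P_j(1+\tau_jD)u(t)=u(t+\ell_j)-\frac{u(t)}{10N}.$$
Suppose that $\sum_j\ell_j\le T/2$. Apply $P_1\cdots P_N$ to $\phi$ and expand the product. The leading term is $y(\sum_j\ell_j)\le-1$, and $|y|\le5$ in all other terms. Hence
$$0<P_1\cdots P_N\phi(0)\le-1+5\Big[\Big(1+\frac1{10N}\Big)^N-1\Big]<0,$$
a contradiction. Therefore
$$\sum_j\tau_j>\frac T{2\ln(10N)}. \tag{15}$$

**The index must not amplify oscillations.** Let $\omega\in\{1,\omega_*\}$, and take the trajectory with $a_l(t)=\omega^{-2}\cos\omega t$. Choose $t_*\ge T$ after which $\phi(t)\le0$. Let $\psi_R(t)=R^{-1}\psi_1((t-t_*)/R)$, where $\psi_1$ is a smooth probability density supported in $(0,1)$. Since $\phi\le0$ on the support of $\psi_R$,
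$$\Big|\int\psi_Re^{-i\omega t}\phi\,dt\Big|\le-\int\psi_R\,\phi\,dt.$$
Move $p(D)$ onto the test functions. Every derivative of $\psi_R$ has $L^1$ norm $O(1/R)$, so as $R\to\infty$,
$$|p(i\omega)|\,\Big|\int\psi_Re^{-i\omega t}y\,dt\Big|\le5+o(1).$$
In the last integral, $-3+a_l$ contributes $1/(2\omega^2)+o(1)$. After one integration by parts, $v$ contributes at most $2\varepsilon/\omega+o(1)\le1/(10\omega^2)+o(1)$ in modulus. Thus $|p(i\omega)|\le13\omega^2$.

At $\omega=1$ this gives $\sum_j\tau_j^2\le169$. At $\omega=\omega_*$ it gives
$$\sum_j\min\{1,\tau_j^2\omega_*^2\}\le2\sum_j\ln(1+\tau_j^2\omega_*^2)\le\ell:=8\ln(1/\varepsilon).$$
At most $\ell$ indices have $\tau_j\omega_*>1$. Applying the Cauchy–Schwarz inequality separately to these indices and to the rest yields
$$\sum_j\tau_j\le\sqrt\ell\,\big(13+20\varepsilon\sqrt N\big). \tag{16}$$

**Conclusion.** We may assume $N\le(T/\varepsilon)^2$. Then (15) and (16) give
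$$13+20\varepsilon\sqrt N\ge c'\,T/\ln^{3/2}(T/\varepsilon)$$
for an absolute $c'>0$. If $T\ge C\ln^2(1/\varepsilon)$ with $C$ large, then $\ln(T/\varepsilon)\le2\sqrt T$ and the right side is at least $26$. Hence $20\varepsilon\sqrt N$ is at least half the right side, which proves the claim. ∎

## Appendix C. Theoretical Results in Section 5

### C.1 Proof of Theorem 3

We first prove that, for every $k\ge0$,
$$\big|\phi_k(x)-y_x\big(\kappa^{-1}\ln(1+k/m)\big)\big|\le36M/\sqrt m\le\delta. \tag{17}$$
The case $k=0$ is trivial. Note that $M\ge1$, so $m\ge4$.

**Change of time.** For $|z|<1$ put $t=-\kappa^{-1}\ln(1-z)$. Then $|\operatorname{Im}t|<\pi/(2\kappa)=\rho$. If $\operatorname{Re}t<0$, then $1<|1-z|<2\cos\arg(1-z)$, so
$$|\kappa t|^2<\ln^22+(\pi/3)^2<(\pi/2)^2.$$
In both cases $t$ lies within distance $\rho$ of $[0,\infty)$. Therefore $U(z)=y_x(t)$ is holomorphic and bounded by $M$ on the unit disc.

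In this variable $D=\kappa(1-z)\partial_z$. For holomorphic $G$ and $j>0$,
$$\Big(1+\frac D{\kappa j}\Big)\big[(1-z)^jG\big]=\frac{(1-z)^{j+1}G'}j.$$
Apply this for $j=m+1,\dots,m+k$, starting from $G=(1-z)^{-m-1}U$. It shows that $\phi_k(x)$ is the coefficient of $z^k$ in $(1-z)^{-m-1}U(z)$, divided by $\binom{m+k}k$.

**Estimating the coefficient.** For $k\ge1$ put
$$b=\frac k{k+m},\qquad s^2=\frac{mb}{(1-b)^2}\ge1,\qquad P_l=\binom{m+l}l(1-b)^{m+1}b^l.$$
The negative binomial law $(P_l)$ has a mode at $k$, since $P_l/P_{l-1}\ge1$ exactly when $l\le k$. Its standard deviation $s'$ lies between $s$ and $\sqrt{5/4}\,s$. By Chebyshev's inequality, mass at least $\frac34$ lies on at most $4s'+1\le5s'$ integers. Hence $P_k\ge1/(8s)$.

Cauchy's formula on $|z|=b$ gives
$$\phi_k(x)-U(b)=\frac1{P_k}\int_{-\pi}^\pi\big(U(be^{i\vartheta})-U(b)\big)\Big(\frac{1-b}{1-be^{i\vartheta}}\Big)^{m+1}e^{-ik\vartheta}\frac{d\vartheta}{2\pi}.$$
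Put $u=2\sqrt b\,|\sin(\vartheta/2)|/(1-b)$. The Schwarz lemma gives $|U(z)-U(b)|\le2M|z-b|/|1-bz|$, so the first factor in the integrand has modulus at most $2Mu$. The second has modulus $(1+u^2)^{-(m+1)/2}$.

Bernoulli's inequality gives $u\le\sqrt{2/m}\,(1+u^2)^{m/4}$ and $(1+u^2)^{m/4}\ge1+mu^2/4$. Also $mu^2/4\ge s^2\vartheta^2/\pi^2$. Therefore
$$|\phi_k(x)-U(b)|\le8s\cdot2M\sqrt{\frac2m}\int_{\mathbb R}\frac{d\vartheta}{2\pi(1+s^2\vartheta^2/\pi^2)}=\frac{8\sqrt2\,\pi M}{\sqrt m}\le\frac{36M}{\sqrt m}.$$
This is (17).

**Validity.** The two bounds on $\phi$ follow from (9) and (17). Since $\kappa^{-1}\ln(1+N/m)\ge T$, we also have $\phi_N\le-1+\delta\le-\frac34$ on $\mathcal S$.

Wherever $\phi\ge0$, every index $k$ attaining the maximum in (9) therefore satisfies $k<N$. Comparing it with the index $k+1$ gives
$$D\phi_k=\frac{\phi_{k+1}-\phi_k}{\tau_{k+1}}\le-\frac\delta{t_N}.$$
So the right derivative of $\phi$ along trajectories is at most $-\delta/t_N$ wherever $\phi\ge0$. This proves (2). The set $\{\phi\le0\}$ is then forward invariant, and it lies in $\mathcal S_s$ because $\phi\ge\phi_0$. ∎

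### C.2 Proof of Theorem 4

In each part there is a trajectory on which $\phi_0\equiv-3$. Any function of the derivatives is constant along that trajectory. If the function is valid, (2) forces it to be nonpositive at the derivative vector $(-3,0,0,\dots)$. It therefore suffices to find a state with the same vector whose trajectory becomes unsafe.

**Part (a).** The trajectory from $(T,0,0)$ has $\phi_0\equiv-3$. The state $(0,0,0)$ has the same derivatives of all orders, and its trajectory is unsafe at time $T-4$.

**Part (b).** Let $k=\lfloor e^{\kappa(T-2)}/40\rfloor$ and $Q(\theta)=\tanh(\kappa\theta/2)$, and set
$$\phi_0=-3+v+20\sin(\xi)\,Q(\theta)^k\big(1-Q(\theta)^k\big).$$
On the strip $|\operatorname{Im}\theta|<\rho$ we have $|Q|<1$. Hence every $y_x$ is holomorphic on the required neighborhood and is bounded there by $3+\varepsilon e^\rho+40\le50$. Cauchy's estimates bound the first two real derivatives of $Q^k(1-Q^k)$ in terms of $\rho$ alone. This gives Assumption 2, after saturating $v$ as in Section 4.1.

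For $\theta\ge T-2$,
$$20\,Q^k(1-Q^k)\le20k(1-Q)\le40ke^{-\kappa\theta}\le1,$$
so $\phi_0\le-1$ there. Thus Assumption 1 holds with the same $B$ as in Section 4.1, and the hypotheses of Theorem 3 hold.

The trajectory from $(0,0,0)$ has $\phi_0\equiv-3$. Since $Q^k$ vanishes to order $k$ at $\theta=0$, the state $(0,\pi/2,0)$ has the same derivatives through order $k-1$. Its trajectory reaches $\phi_0=2$ when $Q^k=\frac12$. Hence every valid certificate needs $N\ge k$. ∎
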